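\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\convp}{\overset{p}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\FDP}{FDP}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{Cluster deconvolution for differential expression \\ analysis without collider bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential expression analyses gain power by adjusting for the state of each sample, such as its size factor. This state is estimated from genes that may respond to the treatment, so the adjustment can cause collider bias, even in a randomized experiment. For a single gene there is no remedy: a distribution-free test gains nothing from the other genes. We prove that the opposite holds for false discovery control. One procedure controls the false discovery rate at every sample size, whatever the joint distribution of the counts. The same procedure is asymptotically optimal in every latent state model with local effects in which the genes reveal the state and the nonzero effects are not tied. It matches an oracle that observes the latent states and knows the likelihood and the prior. The state may have any dimension and act nonlinearly, and no control genes or sparsity are needed. The condition on ties cannot be dropped. The result describes what is statistically possible; the procedure is not practical as it stands.
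\end{abstract}

\textbf{Keywords}: collider bias, deconvolution, differential expression, false discovery rate, post-treatment adjustment
\\ \\
The samples in an RNA sequencing experiment differ in many ways unrelated to the treatment, including sequencing depth and cellular composition. These differences are mostly unrecorded, so analysts estimate them from the expression matrix and adjust for the estimates. The size factors of \texttt{DESeq2} are the standard example \citep{Love2014}. Because some genes respond to the treatment, such an estimate is a post-treatment variable, and adjusting for it can create an association where there was none \citep{Rosenbaum1984}. \citet[Simulation S4]{Barry2025} met this problem with their permuted score test. That test is exact under randomization, yet it lost control of the false discovery rate (FDR) once the size factors were estimated. They attributed the failure to collider bias and left its study open.

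The analyst appears to face a dilemma. Without adjustment, randomization guarantees validity, but most of the power may be lost. With adjustment, validity rests on control genes, sparsity, or a factor model. For a single hypothesis the dilemma is real (Proposition \ref{prop:single}).

We show that it disappears when the goal is to limit the proportion of false discoveries. Our procedure, \textit{cluster deconvolution}, controls the FDR in every balanced randomized experiment with i.i.d.\ samples. The genes may have any distributions and any dependence. Suppose now that the genes are driven by a latent state of arbitrary form, and that the nonzero effects are continuously distributed. Then the procedure asymptotically makes as many discoveries as the best procedure that \textit{observes} the state and knows the model (Theorem \ref{thm:main}). Thus post-treatment expression, which is worthless for testing one gene, is as valuable for testing many as a perfect baseline covariate. Nor is there any asymptotic price for not knowing the likelihood.

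Three ideas drive the proof. First, under any dependence whatsoever, a suitable $k$-means clustering makes the genes nearly uncorrelated within each cluster once the cluster mean is removed. Second, within a cluster both the latent state and the collider bias amount to a common shift. The shift is unknown, but the null genes share one effect, so they form an atom that deconvolution can locate. Third, tabulating each gene against a few others recovers, in the limit, all the information in its likelihood given the state.

Section \ref{sec:background} sets up the problem. Section \ref{sec:method} gives the procedure and the results, including their consequences for negative binomial (NB) regression. Sections \ref{sec:literature} and \ref{sec:discussion} cover earlier work and limitations. The Appendix contains the remaining proofs.

\section{Background}\label{sec:background}

\subsection{Problem setup}
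We observe $n\ge2$ i.i.d.\ pairs $(X_i,Y_i)$. The treatment $X_i\in\{-1,1\}$ is a fair coin, and $Y_i=(Y_{i1},\dots,Y_{im})\in\{0,1,2,\dots\}^m$ holds the counts of $m$ genes. We call any such law of $(X_1,Y_1)$ an \textit{experiment}. Write $[m]=\{1,\dots,m\}$. The hypotheses are
$$H_j:\ Y_{1j}\text{ is independent of }X_1,\qquad j\in[m].$$
Let $\cN$ be the set of $j$ for which $H_j$ holds. The null genes need not be jointly independent of the treatment. A list $R\subset[m]$ has false discovery proportion $\FDP(R)=|R\cap\cN|/\max(|R|,1)$, and its FDR is $\E[\FDP(R)]$.

\subsection{Shortcomings of gene-wise testing}
One might hope to repair collider bias by building a better $p$-value for each gene. The following elementary fact rules this out.

\begin{proposition}[Other genes cannot help a single test]\label{prop:single}
Suppose a test of $H_j$ has level $\alpha$ over all experiments satisfying $H_j$. For every experiment $P$, there is a randomized test with the same guarantee and the same power at $P$ that uses only $(X_i,Y_{ij})_{i=1}^n$.
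\end{proposition}
\begin{proof}
Simulate the other genes from their conditional law given $(X_i,Y_{ij})$ under $P$, and apply the original test. Under $P$ the simulated data have law $P$. Under $H_j$ they come from an experiment satisfying $H_j$.
\end{proof}

A procedure that benefits from adjustment must therefore justify its list as a whole, without a valid adjusted test for any member of the list.

\section{Cluster deconvolution: method and theory}\label{sec:method}

Fix $\alpha\in(0,1)$. We use the first $n_0=\lfloor\sqrt n\rfloor$ samples for training and the other $n_1=n-n_0$ for testing. Put
$$K=\max\left\{1,\left\lfloor\tfrac18\log_2\min(n_0,m)\right\rfloor\right\},\qquad \delta=\tfrac{\alpha}{2}K^{-1/16},\qquad \epsilon_h=52\cdot 2^hK^{-1/8}/\delta .$$

The procedure examines the data at each level of resolution $h\in[m]$. At level $h$, the first $h$ genes supply a summary $C_i=(Y_{i1}\wedge h,\dots,Y_{ih}\wedge h)$ of sample $i$. These genes need not be null. Writing $e(\cdot)$ for a standard basis vector, define
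$$a_{ij}=X_i\,e(Y_{ij}\wedge h)\otimes e(C_i)\in\R^d,\qquad d=(h+1)^{h+1}.$$
The coordinates are indexed by pairs $(y,c)$. Let $A:\R^d\to\R^{h+1}$ sum over $c$. Then
\begin{equation}\label{eq:null}
A\,\E[a_{1j}]=0\quad\text{for all } j\in\cN .
\end{equation}
The vector $\E[a_{1j}]$ itself need not vanish for a null gene. This is the collider bias.

For a partition $\cP$ of $[m]$ and a cluster $B\in\cP$, let $w_B=|B|/m$, and let $\bar a_{iB}$ be the mean of $a_{ij}$ over $j\in B$. The cluster containing $j$ is $B(j)$. Define the energy
$$\hat\cE(\cP)=\sum_{B\in\cP}w_B\,\frac1{n_0}\sum_{i\le n_0}\|\bar a_{iB}\|^2\in[0,1],$$
and let $\hat\cE_k$ be its maximum over partitions with at most $2^k$ clusters. Maximizing the energy is $k$-means clustering of the genes.

\begin{algo}[Cluster deconvolution]\label{algo}
Carry out steps 1--3 for each $h\in[m]$, and then step 4. Break ties by any fixed rule.
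\begin{enumerate}
\item Choose $k\in\{K,\dots,2K-1\}$ with $\hat\cE_{k+1}-\hat\cE_k\le1/K$; one exists because these $K$ increments sum to at most one. Let $\cP$ attain $\hat\cE_k$.
\item Compute $T_j=n_1^{-1/2}\sum_{i>n_0}a_{ij}$. Let $\hat\Sigma_j$ be the sample covariance matrix, with divisor $n_1$, of $g_{ij}=a_{ij}-\bar a_{iB(j)}$ over $i>n_0$.
\item For $S\subset[m]$ and $t=(t_1,\dots,t_m)\in(\R^d)^m$, let
\begin{equation}\label{eq:D}
D_B(S,t)=\frac1{|B|}\,\E_\omega\bigg|\sum_{j\in S\cap B}\Big(e^{\ii\omega^\top T_j}-e^{\ii\omega^\top t_j-\omega^\top\hat\Sigma_j\omega/2}\Big)\bigg|,
\end{equation}
where $\E_\omega$ integrates over $\omega\sim N(0,I_d/d)$. Call $S$ \textit{plausible at level $h$} if there is a $t$ such that $At_j$ is constant on $S\cap B$ for each $B\in\cP$, and
$$\sum_{B\in\cP}w_B\{D_B(S,t)+D_B(S^c,t)\}<\epsilon_h .$$
\item Let $\bar V(R)$ be the maximum of $|R\cap S|$ over sets $S$ that are plausible at every level, or zero if there are none. Return a largest list $\hat R$ with $\bar V(\hat R)\le(\alpha-\delta)|\hat R|$.
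\end{enumerate}
\end{algo}

In words, $S$ is a plausible null set if its statistics in each cluster look like Gaussian noise around centers that agree under $A$, and the remaining statistics still look like a Gaussian mixture. The second requirement is essential. One can carve a Gaussian bump out of many smooth distributions, but what remains is a Gaussian mixture only if the bump came from an atom.

\subsection{Finite-sample results}

\begin{proposition}[Simultaneous bound on false discoveries]\label{prop:valid}
For all $n\ge2$, all $m\ge1$, and every experiment,
$$\P\big[\,|R\cap\cN|\le\bar V(R)\text{ for all }R\subset[m]\,\big]\ge1-\delta .$$
\end{proposition}

The bound covers every list, however it was produced. The tolerance $\epsilon_h$ does not depend on the experiment, and for fixed $h$ it tends to zero as $n,m\to\infty$.

\subsection{Asymptotic results}

We study power in the following \textit{latent state model}. Sample $i$ has an unobserved state $U_i\sim P_U$, and gene $j$ has a type $\lambda_j\sim\Pi$. Both take values in standard Borel spaces, and all states, types and treatments are independent. A type measurably specifies a baseline mass function $p(y\mid u)$ and, for each $n$ and $x=\pm1$, a mass function $p^{n,x}(y\mid u)$. Given the states, types and treatments, the counts are independent, with
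\begin{equation}\label{eq:model}
Y_{ij}\sim p_j^{n,X_i}(\cdot\mid U_i).
\end{equation}
A type is \textit{null} if $p^{n,x}=p$ for all $n$ and $x$. Given the types, (\ref{eq:model}) is an experiment, and every gene of null type lies in $\cN$. The model is very broad. In the absence of treatment effects, it contains every dissociated infinite array of counts with exchangeable rows and exchangeable columns \citep{Aldous1981}.

We view baselines as elements of the Hilbert space $\mathbb H$ with norm $\|f\|^2=\sum_y\int f(y,u)^2\,dP_U$. We make three assumptions.

\begin{assumption}[Local effects]\label{assu:local}
For almost every type there is a score $r(y,u)$ such that $\sqrt n\,(\sqrt{p^{n,x}}-\sqrt p)\to x\,r\sqrt p/2$ in $\mathbb H$ for $x=\pm1$.
\end{assumption}

\begin{assumption}[The genes reveal the state]\label{assu:reveal}
For all $u\ne u'$, we have $\Pi\{p(\cdot\mid u)\ne p(\cdot\mid u')\}>0$.
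\end{assumption}

\begin{assumption}[No ties among nonzero effects]\label{assu:ties}
There is a count $y_0$ for which the following holds, with $\theta=\int r(y_0,u)p(y_0\mid u)\,dP_U$. For almost every baseline $p$, we have $P_U\{0<p(y_0\mid U)<1\}>0$ and
$$\Pi(\lambda\text{ is non-null},\ \theta=c\mid p)=0\quad\text{for all }c\in\R .$$
\end{assumption}

Assumption \ref{assu:local} is differentiability in quadratic mean, and it places the effects on the scale where power is nontrivial. It gives $\sqrt n(p^{n,x}-p)\to xrp$ in $L^1$, and hence $\sum_y r(y,u)p(y\mid u)=0$ almost everywhere. An effect may alter any feature of the distribution and may vary with the state. Assumption \ref{assu:reveal} says that distinct states differ in expression. In Assumption \ref{assu:ties}, $\theta$ is the rescaled effect on the probability of the count $y_0$. The proportion of null genes is unrestricted.

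Our benchmark is an \textit{oracle} that knows the model and sees the data, all the states $U_i$, and all the baselines $p_j$. In the limit, its information on one gene consists of $p$ and the signal $r\sqrt p$ in white noise. That is, it sees a process $W$ on $\mathbb H$ that, given the type, is Gaussian with mean $\langle f,r\sqrt p\rangle$ and covariance $\langle f,f'\rangle$. Let $\ell=\P[\lambda\text{ is null}\mid p,W]$, and define
$$\rho(\alpha)=\sup\big\{\E[\psi]:\ \psi=\psi(p,W)\in[0,1],\ \E[\psi\ell]\le\alpha\,\E[\psi]\big\}.$$
This is the discovery rate of the optimal local false discovery rate rule \citep{Sun2007}. All limits below are taken as $n,m\to\infty$, at any relative rate.

\begin{proposition}[Limit on the power of the oracle]\label{prop:oracle}
Suppose Assumptions \ref{assu:local} and \ref{assu:ties} hold. Let $R$ be any list computed by the oracle such that $\E|R\cap\cN|\le\alpha\,\E|R|+o(m)$. Then $\limsup\E|R|/m\le\rho(\alpha)$.
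\end{proposition}

The condition on $R$ holds whenever $\P[\FDP(R)>\alpha]\to0$.

\subsection{Optimal adjustment without collider bias}

Our main result says that Algorithm \ref{algo}, whose only inputs are the data and $\alpha$, reaches this limit in all such models at once.

\begin{theorem}[Optimal adjustment without collider bias]\label{thm:main}
For all $n\ge2$, all $m\ge1$, and every experiment,
\begin{equation}\label{eq:main1}
\E[\FDP(\hat R)]\le\alpha\qquad\text{and}\qquad\P[\FDP(\hat R)>\alpha]\le\delta .
\end{equation}
In every latent state model satisfying Assumptions \ref{assu:local}--\ref{assu:ties},
\begin{equation}\label{eq:main2}
|\hat R|/m\convp\rho(\alpha).
\end{equation}
\end{theorem}

Consider the NB model with unknown size factors. The state $U_i>0$ is the size factor. The type is a triple $(\mu_j,\phi_j,\gamma_j)$ of baseline mean $\mu_j>0$, dispersion $\phi_j>0$ and effect $\gamma_j$, and
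\begin{equation}\label{eq:nb}
Y_{ij}\sim\mathrm{NB}_{\phi_j}\big(U_i\mu_j\exp(\gamma_jX_i/\sqrt n)\big).
\end{equation}
Here the oracle needs only the baseline and the NB score statistic computed with the true size factors. The next proposition shows how much is gained, and why a condition on ties is needed.

\begin{proposition}[Unknown size factors in the NB model]\label{prop:nb}
Consider model (\ref{eq:nb}).
\begin{enumerate}
\item[(a)] Suppose the law of $\gamma$ given $(\mu,\phi)$ has no atom other than zero. Then Assumptions \ref{assu:local}--\ref{assu:ties} hold, for any law of the size factors.
\item[(b)] Suppose $\log U_i\sim N(0,\sigma^2)$ with $\sigma>0$. Given the types, any test of $H_j$ with level $\alpha$ over all experiments has power at most $\Phi(\Phi^{-1}(\alpha)+|\gamma_j|/\sigma)$.
\item[(c)] In the setting of (b), suppose $\gamma$ takes exactly two values, $0$ and $c$, and let $\alpha<1/2$. Then $\rho(\alpha)>0$. However, if a procedure $R$ has $\P[\FDP(R)>\alpha]\to0$ uniformly over experiments, then $\P[R=\emptyset]\to1$.
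\end{enumerate}
\end{proposition}

As $\sigma$ grows, the bound in (b) falls to $\alpha$. The oracle's Fisher information, $\E[U\mu/(1+\phi U\mu)]$, stays above $\mu/\{2(1+\phi\mu)\}$. The efficiency gain over valid gene-wise tests is therefore unbounded. In (c), a common effect cannot reliably be told apart from a chance imbalance in the size factors, so either group of genes could be the null one.

\subsection{Conceptual comparison to existing methods}

Some methods are valid under arbitrary dependence, such as the procedure of \citet{BY2001} applied to permutation $p$-values. That procedure rejects gene $j$ only if a level-$\alpha$ test of $H_j$ does, so Propositions \ref{prop:single} and \ref{prop:nb}(b) limit its power. Permutation bounds on the FDP \citep{Hemerik2019} require the statistics of the null genes to be jointly invariant under permutation. Normalizing by non-null genes destroys this invariance.

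Other methods estimate the latent state and adjust for it \citep{Leek2008,Fan2012,Gagnon2012,Wang2017,Du2025}. They work in linear or generalized linear factor models, and they separate effects from factors through conditions such as control genes or sparsity. Theorem \ref{thm:main} has the validity of the first group and the power sought by the second. It also recovers the efficient score of an unknown likelihood, which subtracting linear factors does not. We know of no earlier procedure with these properties.

\section{Additional related literature}\label{sec:literature}

\paragraph{Permutation tests with covariates.} \citet{Barry2025} showed that marginally permuted NB score tests can adjust for confounders. \citet{Ai2026} extended this to general studentized scores, including doubly robust ones. Both concern independence given observed covariates. That hypothesis can fail for an unaffected gene when a covariate is a collider.

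\paragraph{Normalization.} \citet{Brill2022} obtain valid tests from a reference set of null features. \citet{Nixon2022} study the case where absolute effects are not identified. In our setting randomization identifies the effects, and the question is efficiency. \citet{Gerard2020} are the closest in spirit: within a Gaussian factor model, they use the shape of the effect distribution to estimate unwanted variation.

\paragraph{Empirical nulls.} Learning the null from the ensemble of statistics is due to \citet{Efron2004}, and \citet{Jin2007} did so by Fourier methods. \citet{Roquain2022} showed that a Gaussian null with unknown mean and variance prevents uniform imitation of the oracle when signals are dense. This does not conflict with (\ref{eq:main2}), which holds model by model and uses the central limit theorem for non-null genes too.

\paragraph{Techniques.} Maximizing over plausible null sets is the inversion principle of \citet{Genovese2006}; see also \citet{Goeman2011}. Retaining every mixing distribution that fits the data follows \citet{Ignatiadis2022}. Our clustering lemma is an energy increment argument in the style of \citet{Frieze1999}. \citet{Azriel2015} relate average correlation to the behavior of empirical distributions of Gaussian variables.

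\section{Discussion}\label{sec:discussion}

In a large randomized experiment with untied effects, collider bias need not cost either validity or power. The reason is that false discovery control asks only for a count of the null genes in a list. Deconvolution can supply that count even though no adjusted gene-wise test is available.

The result has clear limits. The tolerances shrink so slowly that Algorithm \ref{algo} makes no discoveries at realistic sample sizes, and we have not tried to make its searches efficient. The content of (\ref{eq:main1}) is that it holds uniformly over all experiments for a procedure that also satisfies (\ref{eq:main2}). We give no rate in (\ref{eq:main2}), which is informative only when a positive fraction of genes respond. Optimality is among the procedures covered by Proposition \ref{prop:oracle}; a procedure that controls only $\E[\FDP]$ may gain by occasionally returning a very poor list. Finally, $H_j$ concerns the observed counts, so a treatment that changes sequencing depth has an effect in our sense. A practical version of the procedure, and the exact optimal power in the presence of ties, remain open.

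\newpage
\appendix

\textbf{Organization of Appendix}: Section \ref{app:notation} fixes notation. Section \ref{app:general} collects lemmas that need no model, and Section \ref{app:latent} treats the latent state model. Sections \ref{app:valid}--\ref{app:nb} prove the results of Section \ref{sec:method}.

\section{Notation}\label{app:notation}

We write $\|\cdot\|$ for Euclidean and Hilbert space norms and for the Frobenius norm of a matrix. The bounded Lipschitz distance between probability measures is $d_{BL}$. A bar with subscript $B$ denotes an average over the genes in $B$.

The remaining notation concerns the latent state model at a level $h$, with $\lambda_1,\dots,\lambda_h$ held fixed. For a generic type $\lambda\sim\Pi$, let $q(u)\in\R^{h+1}$ be the law of $Y\wedge h$ under $p(\cdot\mid u)$. Define $\tilde q(x,u)$ in the same way from $p^{n,x}$. We regard both as square-integrable functions of $(X,U)$, and we use jointly measurable versions throughout.

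Let $(U,C)$ have the law of $(U_1,C_1)$ when the first $h$ genes follow their baselines. Define
\begin{align*}
\tau(\lambda)_{y,c}&=\E\Big[\one\{C=c\}\sum_{y':\,y'\wedge h=y}r(y',U)\,p(y'\mid U)\Big],\\
\Sigma(q)&=\E\Big[\big\{\operatorname{diag}q(U)-q(U)q(U)^\top\big\}\otimes e(C)e(C)^\top\Big],
\end{align*}
where the expectations are over $(U,C)$. Null types have $\tau=0$. If $h>y_0$, then $(A\tau)_{y_0}=\theta$.

The \textit{level-$h$ limit experiment} observes $O_h=(q,z)$, where $z\mid\lambda\sim N(\tau(\lambda),\Sigma(q))$. Let $Q$ be the law of $O_h$, let $Q_q$ be the law of $z$ given $q$, and put
$$Q^0(\cdot)=\P[O_h\in\cdot\,,\ \lambda\text{ null}],\qquad \pi_0(q)=\P[\lambda\text{ null}\mid q],\qquad \ell_h=\P[\lambda\text{ null}\mid O_h].$$
Finally, for $f\in L^2(P_U;\R^{h+1})$, define
$$b(f)=n_1^{-1/2}\sum_{i>n_0}X_i\,f(U_i)\otimes e(C_i),\qquad z_j=T_j-b(\bar q_{B(j)}).$$
The shift $b(\bar q_B)$ contains both the collider bias and the chance imbalance of the states.

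\section{General lemmas}\label{app:general}

The first three lemmas are classical.

\begin{lemma}[Lindeberg's bound]\label{lem:lindeberg}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with mean zero, variance $\sigma^2$, and $|\xi_i|\le M$. Then
$$\Big|\E\exp\Big(\ii n^{-1/2}\sum_i\xi_i\Big)-e^{-\sigma^2/2}\Big|\le \frac{M^3}{2\sqrt n}.$$
\end{lemma}

Indeed, replacing one summand by a Gaussian of equal variance costs at most $(1+1.6)M^3/(6n^{3/2})$.

\begin{lemma}[Local asymptotic normality; {\citealp[Lemma 25.14]{vdV1998}}]\label{lem:lan}
If $\int\{\sqrt n(\sqrt{dP_n}-\sqrt{dP})-g\sqrt{dP}/2\}^2\to0$, then $Pg=0$, and for i.i.d.\ $\xi_i\sim P$,
$$\sum_{i\le n}\log\frac{dP_n}{dP}(\xi_i)=n^{-1/2}\sum_{i\le n}g(\xi_i)-\tfrac12Pg^2+o_p(1).$$
\end{lemma}

\begin{lemma}[Lyapunov's convexity theorem]\label{lem:lyapunov}
Let $\nu_1,\nu_2$ be finite atomless measures, and let $\psi$ be measurable with values in $[0,1]$. There is a measurable set $F$ with $\nu_k(F)=\int\psi\,d\nu_k$ for $k=1,2$.
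\end{lemma}

The next two lemmas hold for every experiment and every level. Let $\E_1$ denote expectation given the training samples, and let $a_j,g_j$ stand for $a_{nj},g_{nj}$.

\begin{lemma}[Clustering removes dependence]\label{lem:cluster}
For $B\in\cP$, let
$$\Delta_B=\max_{s\in\{-1,1\}^B}\E_1\Big\|\frac1{|B|}\sum_{j\in B}s_jg_j\Big\|^2 .$$
Then $\E\sum_Bw_B\Delta_B\le2/K$. Moreover, for a unit vector $v$, let $V$ be the covariance matrix of $(v^\top g_j)_{j\in B}$ under $\E_1$. Then $|B|^{-2}\sum_{j,l}|V_{jl}|\le2\Delta_B^{1/4}$.
\end{lemma}

\begin{proof}
Let $G_{jl}=\E[a_j^\top a_l]$, and let $\hat G_{jl}$ be the corresponding training average. For a partition $\cP'$, let $M_{\cP'}$ be the orthogonal projection onto vectors that are constant on its clusters. Then $\hat\cE(\cP')=\tr(M_{\cP'}\hat G)/m$. Define $\cE(\cP')$ in the same way from $G$. If $\cP'$ has at most $4^K$ clusters, then $\|M_{\cP'}\|\le2^K$. Since $a_j^\top a_l\in\{0,1\}$, we obtain
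\begin{equation}\label{eq:gram}
|\hat\cE(\cP')-\cE(\cP')|\le2^K\|\hat G-G\|/m,\qquad \E\|\hat G-G\|/m\le\frac1{2\sqrt{n_0}}.
\end{equation}

Split each $B\in\cP$ into $B_+$ and $B_-$ according to the signs attaining $\Delta_B$, discarding empty parts. Call the result $\cP'$. With $\beta=|B_+|/|B|$, convexity gives
\begin{align*}
\Big\|\frac1{|B|}\sum_{j\in B}s_jg_j\Big\|^2&=\|\beta(\bar a_{B_+}-\bar a_B)-(1-\beta)(\bar a_{B_-}-\bar a_B)\|^2\\
&\le\beta\|\bar a_{B_+}-\bar a_B\|^2+(1-\beta)\|\bar a_{B_-}-\bar a_B\|^2\\
&=\beta\|\bar a_{B_+}\|^2+(1-\beta)\|\bar a_{B_-}\|^2-\|\bar a_B\|^2 .
\end{align*}
Hence $\sum_Bw_B\Delta_B\le\cE(\cP')-\cE(\cP)\le1$, which proves the first claim if $K=1$. In general $\cP'$ has at most $2^{k+1}\le4^K$ clusters, so $\hat\cE(\cP')-\hat\cE(\cP)\le1/K$. By (\ref{eq:gram}), $\E\sum_Bw_B\Delta_B\le1/K+2^K/\sqrt{n_0}$. If $K\ge2$, then $\sqrt{n_0}\ge2^{4K}$, and the first claim follows.

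For the second claim, note that $|V_{jl}|\le4$ and $\tr V\le\sum_{j\in B}\E_1\|g_j\|^2\le|B|$. The convex function $s\mapsto s^\top Vs$ is at most $|B|^2\Delta_B$ at the vertices of $[-1,1]^B$, and hence on the whole cube. Apply this to each column of $V/4$ and sum, to get $\tr V^3\le16|B|^3\Delta_B$. By the Cauchy--Schwarz inequality, used twice,
$$\Big(\frac1{|B|^2}\sum_{j,l}|V_{jl}|\Big)^4\le\frac{(\tr V^2)^2}{|B|^4}\le\frac{\tr V\,\tr V^3}{|B|^4}\le16\Delta_B. $$
Taking fourth roots finishes the proof.
\end{proof}

\begin{lemma}[Gaussian mixture approximation]\label{lem:mixture}
Let $t_j^*=\E T_j+\xi_{B(j)}$, where $\xi_B=|B|^{-1}\sum_{l\in B}(T_l-\E T_l)$. For every fixed $S\subset[m]$,
$$\E\sum_Bw_BD_B(S,t^*)\le26K^{-1/8}.$$
\end{lemma}

\begin{proof}
Fix $B$ and $\omega\ne0$. Write $\varrho=\|\omega\|$, and take $v=\omega/\varrho$ in Lemma \ref{lem:cluster}. Put
$$\zeta_j=T_j-t_j^*=n_1^{-1/2}\sum_{i>n_0}(g_{ij}-\E_1g_j),\qquad \chi_j=e^{-\varrho^2V_{jj}/2},\qquad J_j=e^{\ii\omega^\top\zeta_j}-\chi_j .$$
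Lemma \ref{lem:lindeberg}, with $M=4\varrho$ and with $M=8\varrho$, gives
$$|\E_1J_j|\le\frac{32\varrho^3}{\sqrt{n_1}},\qquad \Big|\E_1e^{\ii\omega^\top(\zeta_j-\zeta_l)}-e^{-\varrho^2(V_{jj}+V_{ll}-2V_{jl})/2}\Big|\le\frac{256\varrho^3}{\sqrt{n_1}}.$$
The last exponential is within $\varrho^2|V_{jl}|$ of $\chi_j\chi_l$, because $e^{-x}$ is 1-Lipschitz on $[0,\infty)$. Therefore $|\E_1J_j\overline{J_l}|\le\varrho^2|V_{jl}|+320\varrho^3/\sqrt{n_1}$. Bounding the first moment by the second and using Lemma \ref{lem:cluster},
\begin{equation}\label{eq:cf}
\frac1{|B|}\E_1\Big|\sum_{j\in S\cap B}e^{\ii\omega^\top\E T_j}J_j\Big|\le\sqrt2\,\varrho\,\Delta_B^{1/8}+18\varrho^{3/2}n_1^{-1/4}.
\end{equation}
The centered variable $v^\top(g_j-\E_1g_j)$ is bounded by $4$ and has variance at most $4$. Hence
\begin{equation}\label{eq:var}
\E_1|v^\top\hat\Sigma_jv-V_{jj}|\le8/\sqrt{n_1}+4/n_1\le12/\sqrt{n_1}.
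\end{equation}
At $t=t^*$, the $j$th summand in (\ref{eq:D}) equals
$$e^{\ii\omega^\top\xi_B}\,e^{\ii\omega^\top\E T_j}\big(J_j+\chi_j-e^{-\omega^\top\hat\Sigma_j\omega/2}\big).$$
The first factor has modulus one and is common to the cluster, so it drops out. Since $\E_\omega\varrho^2=1$, (\ref{eq:cf}) and (\ref{eq:var}) give $\E_1D_B(S,t^*)\le\sqrt2\Delta_B^{1/8}+18n_1^{-1/4}+6n_1^{-1/2}$. Now average over clusters, and use Jensen's inequality, Lemma \ref{lem:cluster}, and $n_1\ge K$.
\end{proof}

\section{Lemmas for the latent state model}\label{app:latent}

Assumptions \ref{assu:local}--\ref{assu:ties} hold throughout this section. In Lemmas \ref{lem:homog}--\ref{lem:plausible}, we fix $h>y_0$ and condition on $\lambda_1,\dots,\lambda_h$; the claims hold for almost every value of these types. Note that $K\to\infty$ and $4^K/m\to0$.

\subsection{Lemmas}

\begin{lemma}[No information is lost]\label{lem:info}
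For almost every sequence $\lambda_1,\lambda_2,\dots$, the observations $(p,W)$ and $O_1,O_2,\dots$ of a generic gene can be coupled so that $\E|\ell_h-\ell|\to0$. The joint law of $(\lambda,W,O_h)$ depends on the sequence only through $\lambda_1,\dots,\lambda_h$.
\end{lemma}

\begin{lemma}[Clusters are homogeneous]\label{lem:homog}
The averages over $j\in[m]$ of
$$\|q_j-\bar q_{B(j)}\|^2,\qquad \|b(q_j)-b(\bar q_{B(j)})\|^2,\qquad \|\hat\Sigma_j-\Sigma(q_j)\|$$
all tend to zero in probability.
\end{lemma}

\begin{lemma}[Distribution within a cluster]\label{lem:within}
Let $\nu_B$ be the empirical law of $(z_l)_{l\in B}$. Then $m^{-1}\sum_jd_{BL}(\nu_{B(j)},Q_{q_j})\convp0$.
\end{lemma}

A \textit{configuration} consists of a finite set $B$, a subset $S$, vectors $z_l,t_l\in\R^d$, and positive semidefinite matrices $\Sigma_l$ for $l\in B$, such that $At_l$ is constant on $S$. Its \textit{error at $q$} is
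$$d_{BL}(\nu_B,Q_q)+\frac1{|B|}\sum_{l\in B}\|\Sigma_l-\Sigma(q)\|+D_B(S,t)+D_B(B\setminus S,t),$$
where $D_B$ is computed with $(z_l,\Sigma_l)$ in place of $(T_l,\hat\Sigma_l)$.

\begin{lemma}[Stability of deconvolution]\label{lem:stable}
Let $\psi(q,z)\in[0,1]$ be Lipschitz, and put $\Psi(q)=\pi_0(q)\int\psi(q,\cdot)\,dN(0,\Sigma(q))$. Let $\Omega_q(\eta)$ be the supremum of
$$\Big(\frac1{|B|}\sum_{l\in S}\psi(q,z_l)-\Psi(q)\Big)_+$$
over configurations with error at $q$ less than $\eta$. Then $\Omega_q(\eta)$ is measurable in $q$, and for almost every $q$ it tends to zero as $\eta\downarrow0$.
\end{lemma}

\begin{lemma}[Plausible sets resemble the null set]\label{lem:plausible}
For every Lipschitz $\psi(q,z)\in[0,1]$,
$$\frac1m\sum_{j\in[m]}\psi(q_j,z_j)\convp\int\psi\,dQ,\qquad \max_S\frac1m\sum_{j\in S}\psi(q_j,z_j)\le\int\psi\,dQ^0+o_p(1),$$
where the maximum is over sets that are plausible at level $h$.
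\end{lemma}

\subsection{Proofs of Lemmas}

\textbf{Proof of Lemma \ref{lem:info}.} Draw $U\sim P_U$, and then draw $Y_l^\circ\sim p_l(\cdot\mid U)$ independently for $l\ge1$. Let $E$ range over a countable algebra generating the $\sigma$-algebra of types. By the strong law, the frequency of $\{\lambda_l\in E,\,Y_l^\circ=y\}$ converges to $\int_Ep(y\mid U)\,d\Pi$. By Assumption \ref{assu:reveal}, the collection of these integrals is an injective Borel function of $U$, so it has a Borel inverse. Thus, for almost every sequence of types, $U$ is almost surely a function of $Y^\circ=(Y_l^\circ)_{l\ge1}$. Fix such a sequence.

Let $\mathbb H'$ be the space of square-integrable functions of $(y',Y^\circ)$, with counting measure in $y'$. It contains $\mathbb H$. Extend $W$ to $\mathbb H'$ by adding independent white noise on the orthogonal complement. With $C=(Y_l^\circ\wedge h)_{l\le h}$, define
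$$f^h_{y,c}=\big(\one\{y'\wedge h=y\}-q(U)_y\big)\,\one\{C=c\}\,\sqrt{p(y'\mid U)} .$$
Given $\lambda$, the vector $z=(W(f^h_{y,c}))_{y,c}$ is Gaussian with mean $\tau(\lambda)$ and covariance $\Sigma(q)$. We take $O_h=(q,z)$. Its joint law with $\lambda$ and the original $W$ involves only $\lambda_1,\dots,\lambda_h$.

Each $f^h_{y,c}$ is a sum of functions from level $h+1$, so the $\sigma$-algebras $\sigma(O_h)$ increase. Together they are generated by $p$ and the restriction of $W$ to the closed span $\mathbb F_p$ of all the $f^h_{y,c}$. The events $\{C=c\}$, over all levels, generate $\sigma(Y^\circ)$. So $\mathbb F_p$ contains $\varphi(Y^\circ)(\one\{y'=y\}-p(y\mid U))\sqrt p$ for all $y$ and all bounded $\varphi$. By truncation, it contains every $g\sqrt p\in\mathbb H'$ with $\sum_{y'}gp=0$. In particular, it contains the signal $r\sqrt p$ of almost every type with baseline $p$.

Given $p$, the likelihood of a type is $\exp\{W(r\sqrt p)-\|r\sqrt p\|^2/2\}$. It follows that $\P[\lambda\text{ null}\mid O_1,O_2,\dots]=\ell$. The martingale convergence theorem gives the claim. $\square$

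\medskip\noindent
\textbf{Proof of Lemma \ref{lem:homog}.} By Assumption \ref{assu:local} and dominated convergence,
\begin{equation}\label{eq:qtilde}
\frac1m\sum_j\|\tilde q_j-q_j\|\convp0 .
\end{equation}

\underline{Baselines}. Given the types, $G_{jl}=\langle\tilde q_j,\tilde q_l\rangle$ for $j\ne l$. For a partition with at most $4^K$ clusters, the diagonal entries contribute at most $4^K/m$ to the energy. By (\ref{eq:gram}) and (\ref{eq:qtilde}), uniformly over such partitions,
$$\hat\cE(\cP')=\sum_{B\in\cP'}w_B\|\bar q_B\|^2+o_p(1)=\frac1m\sum_j\|q_j\|^2-\frac1m\sum_{B\in\cP'}\sum_{j\in B}\|q_j-\bar q_B\|^2+o_p(1).$$
So $\cP$ minimizes the last double sum, up to $o_p(1)$, among partitions with at most $2^k$ clusters. Let $\eta>0$. By separability, there is a finite set $F$ with $\E[\operatorname{dist}(q,F)^2]\le\eta$. Assigning each gene to its nearest point of $F$ makes that term at most $\eta+o_p(1)$, and eventually $2^k\ge|F|$. This proves the first claim.

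\underline{Shifts}. Let $P^x(\cdot\mid u)$ be the law of $C_1$ given $X_1=x$ and $U_1=u$. For fixed $f$, the total variance of $b(f)$ is at most $\|f\|^2$, and
$$\|\E\,b(f)\|\le\frac{\sqrt n}2\int\|f(u)\|\sum_c|P^{1}(c\mid u)-P^{-1}(c\mid u)|\,dP_U\le\sqrt n\,\|f\|\sum_{l\le h}\Big\|\sqrt{p_l^{n,1}}-\sqrt{p_l^{n,-1}}\Big\| .$$
By Assumption \ref{assu:local}, $\E\|b(f)\|^2\le M\|f\|^2$ for a constant $M$ free of $n$ and $f$. Apply this to $f=q_j-\bar q_{B(j)}$, conditionally on the types and the training samples, and use the first claim.

\underline{Covariances}. Keep the same conditioning. For a test sample $(X,U,C)$, let $\varepsilon_j=a_j-X\tilde q_j(X,U)\otimes e(C)$. Given $(X,U,C)$, the $\varepsilon_j$ with $j>h$ are independent and centered, with second moment at most one. The others have norm at most $2$. So for $j\in B$, the $L^2$ norm of $g_j-\varepsilon_j$ is at most
$$\|\tilde q_j-\bar{\tilde q}_B\|+|B|^{-1/2}+2|B\cap[h]|/|B| .$$
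The average of this bound over $j$ vanishes, by the first claim, (\ref{eq:qtilde}), and
\begin{equation}\label{eq:sizes}
\sum_Bw_B|B|^{-1/2}\le(4^K/m)^{1/2}.
\end{equation}
For $j>h$, the covariance of $\varepsilon_j$ is given by the formula for $\Sigma$, with $\tilde q_j$ in place of $q$ and with the actual law of $(X,U,C)$. That law converges in total variation to its baseline version. So the covariance of $g_j$ is close to $\Sigma(q_j)$ on average over $j$. Finally, (\ref{eq:var}) controls the sampling error of $\hat\Sigma_j$, since $d$ is fixed. $\square$

\medskip\noindent
\textbf{Proof of Lemma \ref{lem:within}.} Let $\cG$ be generated by all $(X_i,U_i,C_i)$, all $q_j$, and the truncated training counts $Y_{ij}\wedge h$ for $i\le n_0$. The partition is $\cG$-measurable. Given $\cG$, the vectors $z_j'=T_j-b(q_j)$ with $j>h$ are independent. We first show that
\begin{equation}\label{eq:condlaw}
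\E\,d_{BL}\big(\mathrm{Law}(z_j'\mid\cG),Q_{q_j}\big)\to0 .
\end{equation}
The left side is the same for all $j>h$.

Given $\cG$ and $\lambda_j$, the vector $z_j'$ is a sum of independent terms of norm at most $2/\sqrt{n_1}$. Its mean is
$$n_1^{-1/2}\sum_{i>n_0}X_i\{\tilde q_j(X_i,U_i)-q_j(U_i)\}\otimes e(C_i).$$
This tends to $\tau(\lambda_j)$ in probability, by the law of large numbers and the $L^1$ convergence $\sqrt n(p^{n,x}-p)\to xrp$. Its covariance likewise tends to $\Sigma(q_j)$. By the Lindeberg--Feller theorem, $\mathrm{Law}(z_j'\mid\cG,\lambda_j)$ approaches $N(\tau(\lambda_j),\Sigma(q_j))$ in probability.

Next, for almost every type, the squared Hellinger distance between the law of the training data of gene $j$ and its baseline version is $O(n_0/n)$. By dominated convergence, the two joint laws of $\lambda_j$, $(X_i,U_i,C_i)_{i\le n}$ and the truncated training counts of gene $j$ are within $o(1)$ in total variation. Under the baseline version, the conditional law of $\lambda_j$ given $q_j$ and these data is $\Pi(\cdot\mid q_j)$. The rest of $\cG$ carries no further information about $\lambda_j$. So $\mathrm{Law}(\lambda_j\mid\cG)$ is within $o(1)$ of $\Pi(\cdot\mid q_j)$ in expected total variation. Mixing over $\lambda_j$ gives (\ref{eq:condlaw}).

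Now fix a bounded Lipschitz $\varphi$ on $\R^d$, and put $F(q)=\int\varphi\,dQ_q$. With $B=B(j)$, consider the five quantities
$$\int\varphi\,d\nu_B,\quad \frac1{|B|}\sum_{l\in B}\varphi(z_l'),\quad \frac1{|B|}\sum_{l\in B}\E[\varphi(z_l')\mid\cG],\quad \frac1{|B|}\sum_{l\in B}F(q_l),\quad F(q_j).$$
The absolute difference of consecutive quantities, averaged over $j$, is $o_p(1)$; the first $h$ genes contribute only $O(h/m)$. For the first difference, use Lemma \ref{lem:homog}. For the second, use conditional independence and (\ref{eq:sizes}). For the third, use (\ref{eq:condlaw}). For the fourth, approximate $F$ in $L^1$ of the law of $q$ by a Lipschitz function, and use the law of large numbers and Lemma \ref{lem:homog}.

It remains to pass from one $\varphi$ to $d_{BL}$. Take a compactly supported Lipschitz cutoff $\chi\in[0,1]$ with $\int(1-\chi(z))\,dQ\le\eta$. On its support, the bounded Lipschitz unit ball has a finite uniform $\eta$-net $\{\varphi_k\}$. Applying the previous paragraph to each $\chi\varphi_k$ and to $1-\chi$ bounds the average of $d_{BL}$ by $4\eta+o_p(1)$. $\square$

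\medskip\noindent
\textbf{Proof of Lemma \ref{lem:stable}.} For given $B$ and $S$, the error and the objective are continuous in the configuration, and the constraint on the error is strict. So the supremum can be taken over a fixed countable set, which gives measurability.

Assumption \ref{assu:ties} remains true when we condition on $q$ in place of $p$, because a mixture of atomless measures is atomless. Fix $q$ for which it holds, and take configurations whose error at $q$ tends to zero. Let $\nu^0$ and $\Gamma^0$ place mass $1/|B|$ at each $z_l$ and each $t_l$, respectively, for $l\in S$. Define $\nu^1$ and $\Gamma^1$ in the same way from $B\setminus S$. Since $\nu^0+\nu^1\to Q_q$, both sequences are tight. Along a subsequence, $\nu^k\to\nu^k_\infty$ weakly for $k=0,1$.

Write hats for Fourier transforms. The last three terms of the error vanish, so along a further subsequence,
$$\hat\Gamma^k(\omega)\to\hat\nu_\infty^k(\omega)\,e^{\omega^\top\Sigma(q)\omega/2}\quad\text{for almost every }\omega .$$
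The limit is continuous, and its value at zero is the limiting mass of $\Gamma^k$. L\'evy's continuity theorem applies, since its proof needs only convergence almost everywhere. Hence $\Gamma^k\to\Gamma_\infty^k$ weakly, with $\nu_\infty^k=\Gamma_\infty^k*N(0,\Sigma(q))$. A Gaussian characteristic function has no zeros, so $\Gamma_\infty^0+\Gamma_\infty^1$ is the law of $\tau(\lambda)$ given $q$. In particular, this law dominates $\Gamma_\infty^0$.

The image of $\Gamma^0$ under $A$ is a multiple of a point mass, and the same is then true of $\Gamma_\infty^0$. So $\Gamma_\infty^0$ lives on a set of the form $\{\tau:(A\tau)_{y_0}=c\}$. By Assumption \ref{assu:ties}, the non-null types give this set no mass. Therefore $\Gamma_\infty^0$ is concentrated at zero, with mass at most $\pi_0(q)$. We conclude that $\nu_\infty^0\le\pi_0(q)N(0,\Sigma(q))$, and so $\lim\int\psi(q,\cdot)\,d\nu^0\le\Psi(q)$. Every sequence of configurations with vanishing error has such a subsequence, which proves the lemma. $\square$

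\medskip\noindent
\textbf{Proof of Lemma \ref{lem:plausible}.} Since $\psi$ is Lipschitz, Lemma \ref{lem:homog} gives, uniformly over $S\subset[m]$,
\begin{equation}\label{eq:swap}
\frac1m\sum_{l\in S}\psi(q_l,z_l)=\frac1m\sum_{j\in[m]}\frac1{|B(j)|}\sum_{l\in S\cap B(j)}\psi(q_j,z_l)+o_p(1).
\end{equation}
Taking $S=[m]$, the first claim follows from Lemma \ref{lem:within} and the law of large numbers.

Let $S$ be plausible at level $h$, with centers $t$. Subtracting $b(\bar q_B)$ from both $T_l$ and $t_l$, for all $l\in B$, leaves $D_B$ unchanged and keeps $At_l$ constant on $S\cap B$. Each cluster thus yields a configuration. Let $\mathrm{err}_j$ be the error at $q_j$ of the configuration from $B(j)$. By Lemmas \ref{lem:homog} and \ref{lem:within}, $m^{-1}\sum_j\mathrm{err}_j\le\epsilon_h+o_p(1)=o_p(1)$, uniformly in $S$ and $t$. For any $\eta>0$, the right side of (\ref{eq:swap}) is at most
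$$\frac1m\sum_j\big\{\Psi(q_j)+\Omega_{q_j}(\eta)+\mathrm{err}_j/\eta\big\}+o_p(1)=\int\psi\,dQ^0+\E[\Omega_q(\eta)]+o_p(1).$$
Let $\eta\downarrow0$, using Lemma \ref{lem:stable} and $\Omega_q\le1$. $\square$

\section{Proof of Proposition \ref{prop:valid}}\label{app:valid}

Fix a level $h$, and take $t^*$ from Lemma \ref{lem:mixture}. By (\ref{eq:null}), $At_j^*=A\xi_B$ for all $j\in\cN\cap B$. Apply Lemma \ref{lem:mixture} to $\cN$ and to $\cN^c$. By Markov's inequality, $\cN$ fails to be plausible at level $h$ with probability at most $52K^{-1/8}/\epsilon_h=2^{-h}\delta$. So with probability at least $1-\delta$ it is plausible at every level. On that event, $|R\cap\cN|\le\bar V(R)$ for all $R$. $\square$

\section{Proof of Proposition \ref{prop:oracle}}\label{app:oracle}

We argue in three steps.

\underline{Step 1: a dichotomy}. Either $\ell=1$ almost surely, or
\begin{equation}\label{eq:strict}
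\P[\ell<\alpha]>0 .
\end{equation}
Indeed, suppose non-null types have positive probability. Almost all of them have $\theta\ne0$, by Assumption \ref{assu:ties}. With $f=\one\{y=y_0\}\sqrt p$, the statistic $W(f)/\|f\|$ is $N(\theta/\|f\|,1)$ given the type. The share of null types in the event $\{|W(f)|>M\|f\|\}$ therefore tends to zero as $M\to\infty$. This gives (\ref{eq:strict}).

\underline{Step 2: convergence of the posterior}. Let $\ell_j^{(n)}$ be the probability that $\lambda_j$ is null, given everything the oracle sees. It depends only on $p_j$ and $(X_i,U_i,Y_{ij})_{i\le n}$. We claim that, for $\kappa>0$,
\begin{equation}\label{eq:post}
\E(\kappa-\ell_j^{(n)})_+\to\E(\kappa-\ell)_+ .
\end{equation}
Fix the baseline $p$, and let $\pi$ be the conditional probability of a null type. Let $\E_0$ denote expectation under the null type, and let $L_n(\lambda)$ be the likelihood ratio of $\lambda$ against it. Put $\bar L_n=\int L_n\,d\Pi(\cdot\mid p)$. Define $L(\lambda)=\exp\{W(r\sqrt p)-\|r\sqrt p\|^2/2\}$, and define $\bar L$ likewise. By Bayes' formula,
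$$\E[\min(\kappa,\ell_j^{(n)})\mid p]=\E_0\min(\kappa\bar L_n,\pi),\qquad \E[\min(\kappa,\ell)\mid p]=\E_0\min(\kappa\bar L,\pi).$$
So it suffices to show that $\bar L_n\to\bar L$ in distribution under the null type.

Draw $\lambda^1,\dots,\lambda^M$ independently from $\Pi(\cdot\mid p)$. Lemma \ref{lem:lan}, with $g=Xr(Y,U)$, and the central limit theorem show that $(L_n(\lambda^k))_{k\le M}$ converges in distribution to $(L(\lambda^k))_{k\le M}$. Since $\E_0L_n(\lambda^1)\le1=\E_0L(\lambda^1)$, the sequence $L_n(\lambda^1)$ is uniformly integrable. Truncating, and applying Chebyshev's inequality given the data, we get
$$\lim_{M\to\infty}\ \sup_n\ \E_0\Big|\bar L_n-\frac1M\sum_{k\le M}L_n(\lambda^k)\Big|=0 .$$
The same holds for $L$. Hence $\bar L_n\to\bar L$ in distribution, which proves (\ref{eq:post}).

\underline{Step 3: a Neyman--Pearson bound}. If $\E\ell\le\alpha$, then $\rho(\alpha)=1$ and there is nothing to prove. Otherwise, there are $\kappa>\alpha$ and a rule $\psi$ with $\one\{\ell<\kappa\}\le\psi\le\one\{\ell\le\kappa\}$ and $\E[\psi(\ell-\alpha)]=0$. If $\ell=1$ almost surely, take $\kappa=1$ and $\psi=0$. Under (\ref{eq:strict}), take the point at which the right-continuous function $\kappa\mapsto\E[(\ell-\alpha)\one\{\ell\le\kappa\}]$, negative at $\alpha$ and positive at $1$, crosses zero, and randomize there. In both cases,
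$$\E(\kappa-\ell)_+=\E[\psi(\kappa-\ell)]=(\kappa-\alpha)\E\psi\le(\kappa-\alpha)\rho(\alpha).$$
Genes of null type lie in $\cN$, so
$$(\kappa-\alpha)\E|R|-o(m)\le\kappa\E|R|-\E|R\cap\cN|\le\sum_j\E\big[\one\{j\in R\}(\kappa-\ell_j^{(n)})\big]\le m\,\E(\kappa-\ell_1^{(n)})_+ .$$
Divide by $(\kappa-\alpha)m$ and apply (\ref{eq:post}). $\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

On the event in Proposition \ref{prop:valid}, $\FDP(\hat R)\le\alpha-\delta$. Since the FDP never exceeds one, both parts of (\ref{eq:main1}) follow.

In the latent state model, (\ref{eq:main1}) holds given the types, and $\delta\to0$. Proposition \ref{prop:oracle} then gives $\limsup\E|\hat R|/m\le\rho(\alpha)$. So (\ref{eq:main2}) follows once we show that $|\hat R|/m\ge\rho(\alpha)-o_p(1)$.

We may assume $\rho(\alpha)>0$, so that (\ref{eq:strict}) holds. Mixing a feasible rule with a small multiple of $\one\{\ell<\alpha\}$ makes its constraint strict. It therefore suffices to fix a rule $\psi$ with $\E[\psi\ell]<\alpha\,\E\psi$ and to prove that
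\begin{equation}\label{eq:goal}
|\hat R|/m\ge\E\psi-o_p(1).
\end{equation}

\underline{Reduction to a finite level}. In the coupling of Lemma \ref{lem:info}, let $\psi_h=\E[\psi\mid O_h]$. For almost every sequence of types,
$$\int\psi_h\,dQ=\E\psi,\qquad \int\psi_h\,dQ^0=\E[\psi_h\ell_h]=\E[\psi\ell_h]\to\E[\psi\ell].$$
Let $E_h$ be the event that $\int\psi_h\,dQ^0<\alpha\,\E\psi$. It depends only on $\lambda_1,\dots,\lambda_h$, and $\P[E_h]\to1$. Fix $h>y_0$, and condition on values of these types in $E_h$.

By Assumption \ref{assu:ties}, $\Sigma(q)\ne0$ almost surely, so $Q$ and $Q^0$ are atomless. Lemma \ref{lem:lyapunov} gives a Borel set $F$ with $Q(F)=\E\psi$ and $Q^0(F)<\alpha Q(F)$. Take any $\eta>0$ so small that
\begin{equation}\label{eq:slack}
Q^0(F)+\eta<\alpha\{Q(F)-\eta\}.
\end{equation}

\underline{A list that passes step 4}. Choose a compact $F'\subset F$ with $Q(F')\ge Q(F)-\eta$. Choose $\varepsilon>0$ such that the $2\varepsilon$-neighborhood of $F'$ has $Q^0$-measure at most $Q^0(F)+\eta$. Define
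$$R=\{j:\ \operatorname{dist}((q_j,z_j),F')<\varepsilon\}.$$
The indicator of the $\varepsilon$-neighborhood lies above a Lipschitz function equal to one on $F'$, and below a Lipschitz function that vanishes outside the $2\varepsilon$-neighborhood. Both can be taken with values in $[0,1]$. Lemma \ref{lem:plausible} gives
$$|R|/m\ge Q(F)-\eta-o_p(1),\qquad \bar V(R)/m\le Q^0(F)+\eta+o_p(1).$$
By (\ref{eq:slack}), $\bar V(R)\le(\alpha-\delta)|R|$ with probability tending to one.

The list $R$ is defined through unobserved quantities. This does not matter, because step 4 of Algorithm \ref{algo} searches over all lists. Hence $|\hat R|\ge|R|$ with probability tending to one, and
$$\limsup\P\big[\,|\hat R|/m<\E\psi-\eta'\,\big]\le1-\P[E_h]\quad\text{for every }\eta'>0 .$$
Letting $h\to\infty$ proves (\ref{eq:goal}). $\square$

\section{Proof of Proposition \ref{prop:nb}}\label{app:nb}

\underline{Part (a)}. In its log mean $\eta$, the NB family is smooth and has continuous Fisher information $e^\eta/(1+\phi e^\eta)\le1/\phi$. Its root mass function is therefore differentiable as a map into $\ell^2$ \citep[Lemma 7.6]{vdV1998}, and it is Lipschitz with constant $(4\phi)^{-1/2}$. Dominated convergence in $u$ gives Assumption \ref{assu:local}, with $r(y,u)=\gamma(y-u\mu)/(1+\phi u\mu)$. Distinct size factors give distinct means, so Assumption \ref{assu:reveal} holds. For $y_0=0$, we have $0<p(0\mid u)<1$ and
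$$\theta=-\gamma\int\frac{u\mu}{1+\phi u\mu}\,p(0\mid u)\,dP_U .$$
The baseline and $(\mu,\phi)$ determine each other, and the integral is positive. This gives Assumption \ref{assu:ties}.

\underline{Part (b)}. Condition on the types, and let $P$ be the law (\ref{eq:nb}). For $c\in\R$, put $\Lambda_i=\log U_i+cX_i/\sqrt n$. The log mean of $Y_{il}$ is
$$\Lambda_i+\log\mu_l+(\gamma_l-c)X_i/\sqrt n .$$
Let $P_c$ be the experiment that uses this formula but draws $\Lambda_i\sim N(0,\sigma^2)$ independently of $X_i$. Under $P_c$, every gene with $\gamma_l=c$ is null. The joint laws of $(X_i,\Lambda_i,Y_i)_{i\le n}$ under $P$ and $P_c$ differ only by a Gaussian mean shift of standardized length $|c|/\sigma$. By the Neyman--Pearson lemma, every event $E$, possibly randomized, satisfies
\begin{equation}\label{eq:np}
P(E)\le\Phi\big(\Phi^{-1}(P_c(E))+|c|/\sigma\big).
\end{equation}
Taking $c=\gamma_j$ proves (b).

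\underline{Part (c)}. Non-null types have $\theta\ne0$, so the argument for (\ref{eq:strict}) applies, and $\rho(\alpha)>0$. Let $R_0$ and $R_c$ be the genes in $R$ with $\gamma_j=0$ and $\gamma_j=c$, respectively. Uniform validity gives $P(|R_0|>\alpha|R|)\to0$ and $P_c(|R_c|>\alpha|R|)\to0$. By (\ref{eq:np}), the second limit also holds under $P$. So $|R|=|R_0|+|R_c|\le2\alpha|R|$ with probability tending to one. Since $\alpha<1/2$, this forces $R=\emptyset$. $\square$

\end{document}
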